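# ASYMPTOTIC OPTIMALITY UNDER FULL SUPPORT HYPERPRIORS IN COMPOUND COMPACT GAUSSIAN SHIFT EXPERIMENTS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider compound estimation, under squared error loss, of Gaussian shift parameters lying in a compact subset of a real separable Hilbert space. Majumdar (1992) proved that the Bayes estimator induced by any hyperprior of full support approaches the best simple symmetric estimator in mean, uniformly in the parameters and in the component. The estimator is therefore asymptotically optimal.

We give a short, self-contained proof of this theorem under the same assumptions. The original argument passes through $L_1$ consistency of the posterior mixtures. Ours needs consistency for only one bounded function at a time, and this follows from two moment bounds. The sequence compound and empirical Bayes versions are obtained as consequences.

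# CHAPTER 0. INTRODUCTION

Section 0.1 recalls the problem. Section 0.2 discusses earlier work and explains the simplification, and Section 0.3 fixes conventions.

## 0.1. The component problem and its compound.

In the component problem one observes $X\sim P_\theta$, with $\theta$ in a subset $\Theta$ of a Hilbert space, and an estimator $t$ has risk $R(t,\theta)=P_\theta\|t-\theta\|^2$. For a prior $\omega$, write $\tau_\omega$ for the Bayes estimator and $r(\omega)$ for its Bayes risk.

In the compound problem of Robbins (1951), $\underline\theta=(\theta_1,\dots,\theta_n)\in\Theta^n$ is fixed and the observations $X_\alpha\sim P_{\theta_\alpha}$ are independent. Each component of an estimator $\underline t=(t_1,\dots,t_n)$ may use all of them. Let $E$ denote expectation under $\underline\theta$, and let $G_n$ be the empirical distribution of $\theta_1,\dots,\theta_n$. Among the *simple symmetric* estimators $t_\alpha=t(X_\alpha)$, the least average risk is $r(G_n)$, attained by $\tilde t_\alpha:=\tau_{G_n}(X_\alpha)$. The *modified regret* is

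$$D_n(\underline t,\underline\theta):=\frac1n\sum_{\alpha=1}^nE\|t_\alpha-\theta_\alpha\|^2-r(G_n),$$

and *asymptotic optimality* means that $\sup_{\underline\theta}D_n(\underline t,\underline\theta)\to0$.

## 0.2. Earlier work and a summary.

Asymptotic optimality of rules induced by hyperpriors was proved by Gilliland, Hannan and Huang (1976) for two states, and by Datta (1991b) for compact one parameter exponential families. The theorem treated here is Theorem 4.1 in Chapter 1 of Majumdar (1992); the journal version of that work is Majumdar (1996). The associated $L_1$ consistency of posterior mixtures is studied in Datta (1991a), Majumdar, Gilliland and Hannan (1999) and Majumdar (2007).

Recent work obtains rates through posterior contraction. Ignatiadis and Kankanala (2026) treat real normal means with hyperpriors built from the Dirichlet process. Cannella, Teh, Han and Polyanskiy (2026) treat iid parameters under a quantitative prior mass condition. These results do not cover an arbitrary full support hyperprior with an infinite dimensional $\Theta$. We claim no rate.

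Our detailed comparison is with Majumdar (1992), since we have not examined the full texts of the 1996, 1999 and 2007 papers. That proof has two halves.

- The first bounds the distance between two Bayes rules through the total variation distance between their mixtures. It uses Gaussian truncation, normality of mixtures of the isonormal process, weak compactness of the unit ball, a difference quotient with a change of measure, and uniform integrability. (The abstract of the 1996 paper lists the normality and robustness results as its tools too.)
- The second proves total variation consistency by controlling the log likelihood process, in four lemmas and four propositions.

We avoid total variation. The Bayes rule is a ratio, and by the Cauchy–Schwarz inequality it is Lipschitz in the $L_2$ distance between the pairs (numerator, denominator) [Lemma 1.1]. The square of this distance is the integral of a continuous kernel. The Stone–Weierstrass theorem therefore reduces it to the expectations of finitely many bounded statistics [Lemma 1.2]. It remains to treat one bounded statistic [Theorem 2.1], which requires no study of the log likelihood process. Total variation consistency comes out as a by-product.

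Several ingredients are borrowed.

- The delete-one representation and the regret bound in Section 1.2 are those of Datta (1991b) and Majumdar (1992).
- Plugging in a weakly consistent estimate of the prior goes back to Robbins (1964). Zhang and Volgushev (2026) likewise control posterior means through moments, in finite dimension. Our distance is a kernel distance in the sense of Gretton et al. (2012).
- Theorem 2.1 is a uniform, compound analogue of the weak consistency theorem of Schwartz (1965). Its denominator bound adapts the uniform prior mass bound of Datta (1991a) and the reciprocal inequality (23) in Chapter 2 of Majumdar (1992).
- Bounding a product of expectations through the average density is a standard device in compound problems; see C.-H. Zhang (2009). Bounding posterior averages by exponential moments under the prior is in the spirit of T. Zhang (2006).

Whatever we need of these is proved below.

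## 0.3. Conventions.

We write $\nu f$ for $\int f\,d\nu$. The set $\Omega$ of Borel probabilities on $\Theta$ carries the topology of weak convergence. A *hyperprior* is a Borel probability $\Lambda$ on $\Omega$. It has *full support* if every nonempty open set has positive mass.

Apart from elementary integration theory, we use two textbook facts about a compact metric space $S$. The probabilities on $S$ form a compact metrizable space [Parthasarathy (1967), Theorem II.6.4]. A subalgebra of $C(S)$ that contains the constants and separates points is uniformly dense [Stone–Weierstrass].

# CHAPTER 1. THE COMPOUND ESTIMATION

Sections 1.1 and 1.2 define the experiment and the estimator, and Section 1.3 contains the two lemmas. Section 1.4 deduces the main result from them and from Theorem 2.1, whose proof uses only Sections 1.1–1.3.

## 1.1. The Gaussian shift component.

Let $H$ be a real separable Hilbert space. Let $\{P_h:h\in H\}$ be probabilities on a measurable space $\mathfrak X$ with densities

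$$p_h=\exp(W_h-\|h\|^2/2)$$

with respect to $\mu=P_0$, where $h\mapsto W_h$ is a linear map into the real measurable functions. Let $\Theta\subset H$ be compact and put $M:=\max_\Theta\|\theta\|$. We use versions of $p_\theta(x)$ that are jointly measurable on $\Theta\times\mathfrak X$; see the Appendix.

Since $\mu p_h=1$, we have $\mu e^{W_h}=e^{\|h\|^2/2}$. Linearity then gives, for $\theta,\eta\in\Theta$,

$$\mu(p_\theta p_\eta)=e^{\langle\theta,\eta\rangle},\qquad \mu(p_\theta^2/p_\eta^2)=e^{\|\theta\|^2-4\langle\theta,\eta\rangle+3\|\eta\|^2}\le e^{8M^2}.\tag{1.1}$$

It also gives $P_\theta e^{tW_h}=e^{t\langle h,\theta\rangle+t^2\|h\|^2/2}$ for real $t$. Thus $W_h$ is $\mathcal N(\langle h,\theta\rangle,\|h\|^2)$ under $P_\theta$, and

$$P_\theta\cos(W_h+c)=e^{-\|h\|^2/2}\cos(\langle h,\theta\rangle+c),\qquad h\in H,\ c\in\mathbb R.\tag{1.2}$$

For $\omega\in\Omega$ put

$$P_\omega:=\int P_\theta\,d\omega(\theta),\qquad p_\omega:=\int p_\theta\,d\omega(\theta),\qquad q_\omega:=\int\theta\,p_\theta\,d\omega(\theta).$$

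The mean uniquely minimizes expected squared distance, so the Bayes estimator is the posterior mean $\tau_\omega=q_\omega/p_\omega$. In particular $\|\tau_\omega\|\le M$. We take actions in $H$. Any smaller action space containing the posterior means, as is implicit in Majumdar (1992), gives the same rules and risks.

## 1.2. The estimator induced by a hyperprior.

A hyperprior $\Lambda$ induces the prior $\int\omega^n\,d\Lambda(\omega)$ on $\Theta^n$. The posterior mean of $\omega$ given all observations except $X_\alpha$ is

$$\omega_{\alpha,n}:=\frac{\int\omega\,\prod_{i\ne\alpha}p_\omega(X_i)\,d\Lambda(\omega)}{\int\prod_{i\ne\alpha}p_\omega(X_i)\,d\Lambda(\omega)}\in\Omega .$$

Integrating out $\omega$ and the other parameters shows that the posterior law of $\theta_\alpha$ given all the data is proportional to $p_\theta(X_\alpha)\,d\omega_{\alpha,n}(\theta)$. Hence the Bayes compound estimator, unique up to $\mu^n$-null sets, is

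$$\hat t_\alpha=\tau_{\omega_{\alpha,n}}(X_\alpha).$$

To compare risks we use, for $a,b,\theta$ of norm at most $M$,

$$\big|\,\|a-\theta\|^2-\|b-\theta\|^2\big|=|\langle a-b,\,a+b-2\theta\rangle|\le4M\|a-b\|.\tag{1.3}$$

## 1.3. A bound on the distance between two component Bayes rules.

Define a pseudometric $d$ on $\Omega$ by

$$d(\omega,\pi)^2:=\mu|p_\omega-p_\pi|^2+\mu\|q_\omega-q_\pi\|^2 .$$

With $\sigma=\omega-\pi$, Fubini's theorem and (1.1) give

$$d(\omega,\pi)^2=\iint K(\theta,\eta)\,d\sigma(\theta)\,d\sigma(\eta),\qquad K(\theta,\eta):=(1+\langle\theta,\eta\rangle)e^{\langle\theta,\eta\rangle}.\tag{1.4}$$

**Lemma 1.1.** Let $C:=(1+M)e^{4M^2}$. For all $\theta\in\Theta$ and $\omega,\pi\in\Omega$,

$$P_\theta\|\tau_\omega-\tau_\pi\|\le C\,d(\omega,\pi)\qquad\text{and}\qquad P_\theta(p_\pi/p_\omega)\le1+C\,d(\omega,\pi).$$

**Proof.** Jensen's inequality gives $p_\omega^{-2}\le\int p_\eta^{-2}\,d\omega(\eta)$, so $\mu(p_\theta^2/p_\omega^2)\le e^{8M^2}$ by (1.1). By Cauchy–Schwarz, $P_\theta(g/p_\omega)\le e^{4M^2}(\mu g^2)^{1/2}$ for every measurable $g\ge0$. Apply this to the right sides of

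$$\|\tau_\omega-\tau_\pi\|=\frac{\|q_\omega-q_\pi-(p_\omega-p_\pi)\tau_\pi\|}{p_\omega}\le\frac{\|q_\omega-q_\pi\|+M|p_\omega-p_\pi|}{p_\omega}$$

and $p_\pi/p_\omega-1\le|p_\omega-p_\pi|/p_\omega$. //

**Lemma 1.2.** For every $\epsilon>0$ there are bounded measurable functions $f_1,\dots,f_k$ on $\mathfrak X$ such that

$$d(\omega,\pi)^2\le\epsilon+\sum_{j=1}^k|P_\omega f_j-P_\pi f_j|\qquad\text{for all }\omega,\pi\in\Omega.$$

Moreover, open $d$-balls are open in $\Omega$.

**Proof.** Let $\mathcal T\subset C(\Theta)$ be the linear span of the functions $\cos(\langle h,\cdot\rangle+c)$. By (1.2), each $u\in\mathcal T$ has the form $u(\theta)=P_\theta f$ with $f$ bounded and measurable.

The product formula for cosines makes $\mathcal T$ an algebra, and it contains the constants and separates points. The finite sums $\sum_ju_j(\theta)v_j(\eta)$ with $u_j,v_j\in\mathcal T$ have the same properties on $\Theta^2$. By Stone–Weierstrass, one such sum is uniformly within $\epsilon/4$ of $K$. Rescale its factors so that $|v_j|\le1/2$. Since $\sigma=\omega-\pi$ has total variation at most 2, (1.4) yields

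$$d(\omega,\pi)^2\le\epsilon+\sum_j|\sigma u_j|\,|\sigma v_j|\le\epsilon+\sum_j|\omega u_j-\pi u_j|.$$

Writing $u_j(\theta)=P_\theta f_j$ gives the first assertion.

The $u_j$ are continuous and $\epsilon$ is arbitrary, so the same display shows that $d(\omega_l,\omega)\to0$ whenever $\omega_l\to\omega$ weakly. With the triangle inequality, this gives the second assertion. //

## 1.4. Asymptotic optimality.

**Theorem 1.1** (Main result; Majumdar (1992)). In the compact Gaussian shift problem of Section 1.1, let $\Lambda$ have full support. Then, as $n\to\infty$,

$$\sup_{\underline\theta\in\Theta^n}\max_{\alpha\le n}E\|\hat t_\alpha-\tilde t_\alpha\|\to0\qquad\text{and}\qquad\sup_{\underline\theta\in\Theta^n}|D_n(\hat{\underline t},\underline\theta)|\to0 .$$

**Proof.** Let $f$ be bounded and measurable. Deleting $\theta_\alpha$ from the empirical distribution changes $P_{G_n}f$ by at most $2\sup|f|/n$. Hence Theorem 2.1, applied to the $n-1$ observations other than $X_\alpha$, gives

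$$\sup_{\underline\theta}\max_\alpha E|P_{\omega_{\alpha,n}}f-P_{G_n}f|\to0 .$$

Use this for $f_1,\dots,f_k$ in Lemma 1.2. Since $(Ed)^2\le Ed^2$ and $\epsilon$ is arbitrary,

$$\gamma_n:=\sup_{\underline\theta}\max_\alpha E\,d(\omega_{\alpha,n},G_n)\to0.\tag{1.5}$$

Now $X_\alpha$ is independent of $\omega_{\alpha,n}$. Integrating over $X_\alpha$ first and using Lemma 1.1, we obtain $E\|\hat t_\alpha-\tilde t_\alpha\|\le C\gamma_n$. By (1.3), $|D_n(\hat{\underline t},\underline\theta)|\le4MC\gamma_n$. //

**Remark 1.1** ($L_1$ consistency). Since $\mu|p_\omega-p_\pi|\le d(\omega,\pi)$, (1.5) contains the uniform $L_1$ consistency of the posterior mixtures on which the original proof rests. //

**Remark 1.2** (The sequence compound estimator). If the $\alpha$-th decision may use only $X_1,\dots,X_\alpha$, the Bayes estimator is $t'_\alpha=\tau_{\omega_{\alpha,\alpha}}(X_\alpha)$. It too is asymptotically optimal when $\Lambda$ has full support. As in Hannan (1957), the definition of $r$ gives

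$$R(\tau_{G_\alpha},\theta_\alpha)\le\alpha\,r(G_\alpha)-(\alpha-1)\,r(G_{\alpha-1}),$$

the last term being zero for $\alpha=1$. Summing, $\sum_\alpha R(\tau_{G_\alpha},\theta_\alpha)\le n\,r(G_n)$. Lemma 1.1 and (1.3) then give

$$D_n(\underline t',\underline\theta)\le4MC\,n^{-1}\sum_{\alpha\le n}\gamma_\alpha\to0.$$

The supremum of $D_n$ is nonnegative, because $r(G_n)=0$ when all the $\theta_\alpha$ are equal. //

# CHAPTER 2. WEAK CONSISTENCY OF THE POSTERIOR MIXTURES

This chapter supplies the remaining step of Theorem 1.1. Abbreviate $G_n$ to $G$ and put

$$L_\omega:=\prod_{i=1}^n\frac{p_\omega}{p_G}(X_i),\qquad Z:=\int L_\omega\,d\Lambda(\omega),\qquad\hat\omega:=\frac1Z\int\omega\,L_\omega\,d\Lambda(\omega).$$

The factors $p_G(X_i)$ cancel in $\hat\omega$, so it is the posterior mean of $\omega$ given $X_1,\dots,X_n$.

**Theorem 2.1.** In the setting of Section 1.1, if $\Lambda$ has full support and $f$ is bounded and measurable, then

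$$\sup_{\underline\theta\in\Theta^n}E|P_{\hat\omega}f-P_Gf|\to0\qquad\text{as }n\to\infty .$$

**Proof.** We may assume $0\le f\le1$. Fix $s\in(0,1]$ and put

$$S_\omega:=\sum_{i=1}^n\big(f(X_i)-P_\omega f\big),\qquad Y:=\int e^{s|S_\omega|}L_\omega\,d\Lambda(\omega).$$

We bound $EY$ and $EZ^{-1}$ separately.

*The numerator.* Since $n^{-1}\sum_iP_{\theta_i}=P_G$, independence and the arithmetic–geometric mean inequality give, for each fixed $\omega$,

$$E\big(e^{\pm sS_\omega}L_\omega\big)=\prod_{i=1}^nP_{\theta_i}\Big(e^{\pm s(f-P_\omega f)}\frac{p_\omega}{p_G}\Big)\le\big(P_\omega e^{\pm s(f-P_\omega f)}\big)^n\le(1+s^2)^n .$$

The last step uses $e^u\le1+u+u^2$ for $|u|\le1$. Adding the bounds for the two signs and integrating over $\omega$,

$$EY\le2e^{ns^2}.\tag{2.1}$$

*The denominator.* By Lemma 1.2 and compactness, finitely many open $d$-balls of radius $s^2/(2C)$ cover $\Omega$. The least of their $\Lambda$-masses, $m$, is positive by full support, and it depends on neither $n$ nor $\underline\theta$. Let $U$ be one of these balls containing $G$. For $\omega\in U$, Lemma 1.1 gives

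$$EL_\omega^{-1}=\prod_{i=1}^nP_{\theta_i}(p_G/p_\omega)\le(1+s^2)^n.$$

By Cauchy–Schwarz, $\Lambda(U)^2\le Z\int_UL_\omega^{-1}\,d\Lambda(\omega)$. Therefore

$$EZ^{-1}\le e^{ns^2}/m.\tag{2.2}$$

*The ratio.* These bounds show that $0<Z\le Y<\infty$ almost surely. Since $S_{\hat\omega}=Z^{-1}\int S_\omega L_\omega\,d\Lambda$, Jensen's inequality gives $e^{s|S_{\hat\omega}|}\le Y/Z$. By Jensen again, Cauchy–Schwarz, (2.1) and (2.2),

$$e^{sE|S_{\hat\omega}|}\le\big(Ee^{s|S_{\hat\omega}|/2}\big)^2\le EY\cdot EZ^{-1}\le\frac2m\,e^{2ns^2}.$$

Finally, $n(P_{\hat\omega}f-P_Gf)=S_G-S_{\hat\omega}$, and $S_G=\sum_i(f(X_i)-P_{\theta_i}f)$ has mean zero and variance at most $n$. Hence, for every $\underline\theta$,

$$E|P_{\hat\omega}f-P_Gf|\le\frac1{\sqrt n}+2s+\frac{\log(2/m)}{ns}.$$

Let $n\to\infty$ and then $s\to0$. //

# CHAPTER 3. THE EMPIRICAL BAYES ESTIMATION

Suppose now that $\theta_1,\theta_2,\dots$ are iid with unknown law $\omega$, and that $\theta_n$ is to be estimated from $X_1,\dots,X_n$. By Section 1.2, the Bayes rule for $\Lambda$ is $\hat t_n$. The following result of Majumdar (1992, Chapter 3) is another consequence of (1.5).

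**Corollary 3.1.** Under the assumptions of Theorem 1.1,

$$\sup_{\omega\in\Omega}\Big|\int E\|\hat t_n-\theta_n\|^2\,d\omega^n(\underline\theta)-r(\omega)\Big|\to0.$$

**Proof.** Compare $\hat t_n$ with $\tau_\omega(X_n)$. By (1.3), Lemma 1.1 and the triangle inequality, the absolute value is at most

$$4MC\Big(\gamma_n+\int d(G_n,\omega)\,d\omega^n\Big).$$

Substitute $\sigma=n^{-1}\sum_i(\delta_{\theta_i}-\omega)$ in (1.4). The cross terms have mean zero, so $\int d(G_n,\omega)^2\,d\omega^n\le4\max_{\Theta^2}|K|/n$. //

# APPENDIX. ON MEASURABILITY

We record the routine facts needed to define the mixtures and estimators.

Let $\Pi_k$ be the orthogonal projection onto the span of a finite $2^{-k}$-net of $\Theta$. Expansion in a basis of that span shows that $W_{\Pi_k\theta}(x)$ is jointly measurable. Since $W_h$ is $\mathcal N(0,\|h\|^2)$ under $\mu$, we have $\mu|W_\theta-W_{\Pi_k\theta}|\le2^{-k}$. Thus $W_{\Pi_k\theta}\to W_\theta$ almost everywhere for each $\theta\in\Theta$. Take the limit where it exists and is finite, and zero elsewhere. This gives positive, jointly measurable versions of the $p_\theta$, and leaves (1.1) and (1.2) unchanged.

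For jointly measurable $\varphi\ge0$, the map $(\omega,x)\mapsto\int\varphi(\theta,x)\,d\omega(\theta)$ is measurable. This is clear for $\varphi=u(\theta)1_B(x)$ with $u$ continuous, and extends by the monotone class theorem. So $p_\omega(x)$ and, coordinatewise, $q_\omega(x)$ are jointly measurable. For each $\omega$ the set $\{p_\omega=\infty\}$ is $\mu$-null, and there we put $q_\omega=\tau_\omega=0$. By Fubini's theorem these sets affect none of the integrals above. The posterior means $\hat\omega$ and $\omega_{\alpha,n}$ are measurable because their integrals of each continuous function are.
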